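# Non-local limits of weighted embedding and outlier detection on spheres and projective spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
Weighted kernel point projection (WKPP) ranks metric space data by iteratively reweighted Mahalanobis distances in a $p$-dimensional embedding. We ask what this ranking estimates when $p$ grows with the sample size $n$. We answer the question on spheres and all projective spaces, for every positive continuous density, whenever $p\to\infty$ and $p\log n/n\to0$. Under the geodesic distance the limit is not local: the outlyingness of a point increases with the density at the points farthest from it. On a sphere, an arbitrarily small contamination can therefore impose any ranking on the bulk of the data. Moreover, the modal region of a density can be ranked as the most outlying one if and only if the cut locus has dimension greater than two, which for planar shapes means five or more landmarks. We also prove that the centered and unregularized iteration converges in this regime, and give a change of metric that restores the ranking by density.

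**Keywords** Christoffel function · Cut locus · Directional data · Multidimensional scaling · Shape space

**Mathematics Subject Classification** 62H25 · 62G35 · 62R30

## 1 Introduction

Directions, axes, rotations and shapes are standard examples of data on compact curved spaces (Mardia and Jupp 2000; Kendall 1984). A convenient way of treating them all at once is to retain only the distances between the observations. For outlier detection, Heinonen et al. (2025) proposed such a method, *weighted kernel point projection* (WKPP). It embeds the sample into $\mathbb R^p$ by multidimensional scaling (MDS), and then alternates between computing Mahalanobis distances and reweighting the observations by them. We call the squared Mahalanobis distances *scores*.

Heinonen et al. (2025) show that one iteration with $p=1$ separates a tight, distant cluster from the bulk. Their examples use larger $p$, and they find that a value too large does less harm than one too small. Since metric data have in general no true embedding dimension, it is natural to let $p$ grow with $n$. This raises a question that does not seem to have been posed: *which population quantity do the scores then estimate?*

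One would expect a decreasing function of the density $f$. We show that, for the geodesic distance on a sphere or a projective space, the scores of the first iteration are instead asymptotically proportional to

$$
f(x)^{\gamma-1}\int_{C_x}f(y)^{\gamma}\,\nu_x(dy),\qquad \gamma=\frac{m}{m+c+2}. \tag{1}
$$

Here $m$ is the dimension of the space, $C_x$ is the set of points farthest from $x$, $c$ is its codimension and $\nu_x$ is the uniform distribution on it. We also find the limits of all later iterations. The dependence on $C_x$ survives the reweighting.

The closest earlier results concern Christoffel functions and leverage scores. Lasserre and Pauwels (2019) use polynomial Christoffel functions for outlier detection, motivated by their connection with the local density. Pauwels et al. (2018) prove that population ridge leverage scores of Sobolev-type kernels on a Euclidean space are asymptotically a negative power of $f(x)$. Chen and Yang (2021) obtain a sample version, with an error bound that vanishes when the effective dimension is of smaller order than $\sqrt n$. These limits are all local. In contrast, WKPP truncates the spectrum of an indefinite matrix, and its feature space and weights both depend on the sample. Our result covers these features and allows $p$ up to a logarithmic factor from $n$.

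A second line of work studies the population version of MDS, see Adams et al. (2020); Kroshnin et al. (2022); Lim and Mémoli (2022); Ma and Stepanov (2025). These authors observed the alternating signs of its eigenvalues on spheres and real projective spaces, which is our starting point. However, their explicit calculations concern the uniform distribution, under which no point is more outlying than another.

Our contributions are the following.

- We derive the uniform limit of the weighted scores on all spheres and projective spaces.
- We give a checkable condition under which the WKPP iteration converges, with centering and without regularization. We show that it holds asymptotically for the weight functions $g(t)=t^\alpha$, $|\alpha|<1$.
- We show that, on a sphere, a small contamination can dictate the ranking of the bulk.
- We characterize the spaces on which the modal region can be flagged as the most outlying one.
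- We identify metrics and kernels for which WKPP does rank by density.

Section 2 fixes the setting and Sect. 3 contains the limit theorems. In Sect. 4 we apply them to directional, axial and shape data, and Sect. 5 discusses their scope. Appendix A collects the harmonic analysis we need, and the theorems are proved in Appendix B.

## 2 Spaces, kernels and scores

Let $\mathcal X$ be a sphere $\mathbb S^m$, $m\ge1$, or one of the projective spaces $\mathbb{RP}^j,\mathbb{CP}^j,\mathbb{HP}^j$, $j\geq 2$, or $\mathbb{OP}^2$. We denote its real dimension by $m$ and its uniform distribution by $\sigma$. The geodesic distance $d$ is scaled so that the diameter is $\pi$.

The *cut locus* $C_x=\{y:d(x,y)=\pi\}$ is the antipode of $x$ on a sphere, and a projective hyperplane otherwise. In the five cases its codimension is $c=m,1,2,4,8$, respectively. Let $\nu_x$ be the unique probability measure on $C_x$ that is invariant under the isometries fixing $x$.

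**Definition 1** A kernel $\kappa(x,y)=\varphi\{d(x,y)\}$ is of *geodesic type* if $\varphi\in C^\infty[0,\pi]$ and $\varphi'(\pi)\ne0$, where on a sphere we also require $\varphi'(0)=0$. It is of *chordal type* if $\varphi(t)=\Phi\{\sin(t/2)\}$ with $\Phi\in C^\infty[0,1]$ and $\Phi'(0)<0$.

Our main example is $\varphi(t)=-t^2/2$, which is of geodesic type and corresponds to running WKPP on the geodesic distances. Gaussian functions of $d$ are also of geodesic type.

Given a sample $X_1,\dots,X_n$, let $\mathbf K=\{\kappa(X_i,X_j)\}$, $\mathbf H=\mathbf I_n-\mathbf 1_n\mathbf 1_n^\top/n$ and $\mathbf A=\mathbf{HKH}$. Suppose that the $p$ largest eigenvalues of $\mathbf A$ are positive. Let $\mathcal V$ be the span of the corresponding eigenvectors, with ties broken arbitrarily. The out-of-sample formula of Heinonen et al. (2025, Theorem 4) extends each $\mathbf u\in\mathcal V$ to the function

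$$
\mathbf u(x)=a(x)^\top\mathbf A^{-1}\mathbf u,\qquad a(x)=\mathbf H\big[\{\kappa(x,X_i)\}_{i=1}^n-\mathbf K\mathbf 1_n/n\big],
$$

where the inverse is taken on $\mathcal V$. This function satisfies $\mathbf u(X_i)=u_i$. For a vector $\mathbf w$ of positive weights summing to one, the score of $x$ is

$$
b(x;\mathbf w)=\max_{\mathbf u\in\mathcal V\setminus\{\mathbf 0\}}\frac{\{\mathbf u(x)-\mathbf w^\top\mathbf u\}^2}{\mathbf u^\top\{\operatorname{diag}(\mathbf w)-\mathbf w\mathbf w^\top\}\mathbf u}. \tag{2}
$$

This is the squared Mahalanobis distance of the embedded point with respect to the weighted mean and covariance matrix. With the weight function $g(t)=t^\alpha$, the WKPP iteration is

$$
\mathbf w_0=\mathbf 1_n/n,\qquad w_{k+1,i}=\frac{b(X_i;\mathbf w_k)^\alpha}{\sum_{j}b(X_j;\mathbf w_k)^\alpha}. \tag{3}
$$

For either sign of $\alpha$, the observations flagged as outliers are those with the largest scores.

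**Assumption 1** The observations are i.i.d. with a positive continuous density $f$ with respect to $\sigma$. The kernel is of geodesic or chordal type. The dimension $p=p_n$ satisfies $p\to\infty$ and $p\log n/n\to0$.

## 3 Limiting behavior of WKPP

### 3.1 Limit of the scores

Let $w$ be a positive continuous function on $\mathcal X$, and let $\gamma$ be as in (1). For kernels of geodesic type, define

$$
B[w](x)=\frac1{Zf(x)}\int_{C_x}\frac{2\{f(x)f(y)\}^\gamma}{w(x)+w(y)}\,\nu_x(dy). \tag{4}
$$

For kernels of chordal type, define

$$
B[w](x)=\frac{f(x)^{-1/(m+1)}}{Z\,w(x)}. \tag{5}
$$

In both cases the constant $Z$ is determined by $\int B[1]f\,d\sigma=1$.

**Theorem 1** *Let Assumption 1 hold. Then the $p$ largest eigenvalues of $\mathbf A$ are positive with probability tending to one. Let $w$ be positive and continuous, and let the weight vectors $\mathbf w$, which may depend on $n$ and on the data, satisfy $\max_i|nw_i-w(X_i)|\to0$ in probability. Then*

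$$
\sup_{x\in\mathcal X}\left|\frac{b(x;\mathbf w)}{p}-B[w](x)\right|\to0\quad\text{in probability.}
$$

Taking $w\equiv1$ in (4) gives (1). The limit is the same for all kernels of geodesic type. In particular, no fixed bandwidth, however small, makes the geodesic Gaussian kernel local.

The reason behind (4) is that rapidly oscillating eigenvectors respond only to the singularities of the kernel. The function $d^2$ is smooth on the diagonal but has a kink at the cut locus. The kink couples an oscillation of frequency $r$ at $x$ with one at $y\in C_x$ through the matrix

$$
\pm r^{-s}\begin{pmatrix}0&f(y)\\ f(x)&0\end{pmatrix},\qquad s=\frac{m+c+2}{2}.
$$

MDS keeps the positive eigenvalue $r^{-s}\{f(x)f(y)\}^{1/2}$ when it exceeds a threshold. A high density at $y$ thus increases the number of retained coordinates that are active at $x$, and each of them adds to the score of $x$. Appendix B makes this reduction rigorous.

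### 3.2 Convergence of the weights

Heinonen et al. (2025, Theorem 7) prove convergence for a variant of (3) with $\alpha=1$, no centering and a regularization term. The next result concerns (3) itself. It is deterministic and applies to data from any metric space. Its proof adapts the contraction argument that Cohen and Peng (2015) gave for Lewis weights, which correspond to the uncentered iteration. For positive vectors or functions, we use Hilbert's projective metric

$$
d_H(w,w')=\max\log(w/w')-\min\log(w/w').
$$

**Theorem 2** *Let $b_->0$ and $b_+$ be the smallest and the largest of the scores $b(X_i;\mathbf w_0)$, and let $\alpha\neq0$. Assume that $r>0$ and $q\in(0,1)$ satisfy*

$$
|\alpha|\le q\Big(1-\frac{e^r}{1+b_-}\Big),\qquad |\alpha|\log\frac{b_+}{b_-}\le(1-q)r .
$$

*Then (3) converges to some $\mathbf w_\infty$, and $d_H(\mathbf w_k,\mathbf w_\infty)\le q^kr$.*

The population counterpart of (3) is

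$$
w_0\equiv1,\qquad B_k=B[w_k],\qquad w_{k+1}=B_k^\alpha\Big/\int B_k^\alpha f\,d\sigma. \tag{6}
$$

**Theorem 3** *Let Assumption 1 hold. For every $\alpha\in\mathbb R$ and every fixed $k$,*

$$
\max_i|nw_{k,i}-w_k(X_i)|+\sup_{x}\left|\frac{b(x;\mathbf w_k)}p-B_k(x)\right|\to0\quad\text{in probability.} \tag{7}
$$

*If $|\alpha|<1$, then the following also hold.*

*(i) The sequences in (6) have uniform limits $w_\infty$ and $B_\infty$.*

*(ii) There is a constant $C$ such that, with probability tending to one, (3) converges and $d_H(\mathbf w_k,\mathbf w_\infty)\le C(|\alpha|+C/p)^k$ for all $k$.*

*(iii) The convergence (7) is uniform over $k\in\{0,1,\dots,\infty\}$.*

In their simulations on the sphere, Heinonen et al. (2025) found that the speed of convergence depends on $\alpha$ through $|\alpha|$ and improves with $p$. They left the analysis of the latter effect open. The bound in (ii), although asymptotic, has both features.

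## 4 Examples

By Theorem 3, the large-sample ranking can be read from the functions $B_k$. In Sects. 4.1 and 4.2 the kernel is of geodesic type. We write $\theta_k=\sum_{0\le j<k}(-\alpha)^j$.

### 4.1 Directional data

**Theorem 4** *Let $\mathcal X=\mathbb S^m$, so that $\gamma=m/(2m+2)$.*

*(i) For every $\alpha$ and finite $k$, and also for $k=\infty$ if $|\alpha|<1$,*

$$
B_0(x)\propto\frac{f(-x)^\gamma}{f(x)^{1-\gamma}},\qquad B_k(x)\propto\frac{B_0(x)}{\{B_0(x)^\alpha+B_0(-x)^\alpha\}^{\theta_k}}.
$$

*(ii) Fix $|\alpha|<1$ and $k\in\{0,1,\dots,\infty\}$. Let $f_0$ be a continuous density that is positive on a compact set $\Omega$ and zero on $-\Omega$. Let $\eta$ be any positive continuous function on $\Omega$. Then there are a positive continuous density $f_1$ and constants $c_\varepsilon>0$ such that the limiting scores of $f=(1-\varepsilon)f_0+\varepsilon f_1$ satisfy*

$$
\sup_{x\in\Omega}|c_\varepsilon B_k(x)-\eta(x)|\to0\quad\text{as }\varepsilon\to0.
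$$

If $f_0$ is supported in an open hemisphere, $\Omega$ can carry an arbitrarily large share of its mass. The ranking of nearly all the data is then decided by a small fraction of observations on the other side of the sphere. The choice $\eta=f_0$ turns the ranking of the bulk upside down. Since (ii) includes $\alpha<0$ and $k=\infty$, downweighting the contamination does not help.

Part (i) also shows that the range $|\alpha|<1$ in Theorem 3 is sharp. Unless $B_0(x)^\alpha+B_0(-x)^\alpha$ is constant, $d_H(B_{k+1},B_k)$ is exactly a positive multiple of $|\alpha|^k$. For $g(t)=t$, the limiting scores then have period two.

### 4.2 Axial and shape data

Even in Theorem 4, a point of lowest density scores at least as high as a mode at the first iteration. On most projective spaces this fails as well.

**Theorem 5** *(i) Let $m-c\le2$. If $x_0$ maximizes $f$ and $x_1$ minimizes $f$, then $B_0(x_0)\le B_0(x_1)$.*

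*(ii) Let $m-c>2$, $|\alpha|<1$ and $\alpha>-2(m-c-2)/m$. Then there is a positive continuous density whose set of maximizers is a small closed ball $U$, with center $x_0$, such that*

$$
B_k(x_0)>\sup_{x\notin U}B_k(x)\qquad\text{for all }k\in\{0,1,\dots,\infty\}.
$$

*If only $k=0$ is considered, the ratio $\max f/\min f$ can be taken arbitrarily large.*

In case (ii), suppose that a sufficiently small fixed fraction of the sample is flagged. With probability tending to one, every flagged observation then lies where the density attains its global maximum.

Case (i) consists of the spheres, $\mathbb{RP}^2$, the rotation group $\mathbb{RP}^3$ and $\mathbb{CP}^2$. All the other spaces belong to case (ii). The space of planar shapes with $j$ landmarks is $\mathbb{CP}^{j-2}$ (Kendall 1984), so the reversal is possible exactly from five landmarks onward. For these shape spaces, (ii) includes both values $\alpha=\pm0.5$ used in the benchmark of Heinonen et al. (2025).

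### 4.3 Chordal kernels

Replace $d$ with the metric $\{\sin(d/2)\}^{1/2}$. The resulting kernel $-\sin(d/2)/2$ is of chordal type, as are the kernels $\exp\{-t\sin(d/2)\}$, $t>0$. Since $\theta_{k+1}=1-\alpha\theta_k$, formulas (5) and (6) give

$$
B_k(x)\propto f(x)^{-\theta_{k+1}/(m+1)} .
$$

For $|\alpha|<1$ the exponent is negative. Every iteration therefore ranks the points, in the limit, by their density.

## 5 Discussion

We have determined what WKPP estimates on spheres and projective spaces when the embedding dimension grows. The answer depends on where the kernel is singular. The geodesic distance, although the natural choice geometrically, places the singularity at the cut locus. If large $p$ is used to find low-density observations, our results favor the kernels of Sect. 4.3.

Apart from Theorem 2, the results are asymptotic. We give no rate in Theorem 1 and have not studied numerically how large $p$ must be. In Theorems 4 and 5 the density is fixed before $n\to\infty$, and the required sample size may be very large when $\varepsilon$ is small or $m$ is large. Nothing here conflicts with the good behavior of WKPP for small $p$.

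Two extensions remain open. The first is to densities that vanish on an open set. The second is to general compact manifolds, where a cut point of a cut point need not be the starting point, so that a reduction to $2\times2$ matrices cannot be expected.

## Appendix A: Harmonic analysis on spheres and projective spaces

We use the following standard facts, see Helgason (1965); Gangolli (1967); Szegő (1975). The inner product and norm of $L^2(\sigma)$ are written without a subscript, and $z=\sin^2\{d(x,y)/2\}$.

- The isometry group is compact and acts transitively on pairs of points at a given distance. For fixed $x$ and $y\sim\sigma$, we have $z\sim\mathrm{Beta}(m/2,c/2)$.
- The Laplacian $\Delta$ has eigenspaces $\mathcal H_\ell$, $\ell\ge0$, with eigenvalues $\ell(\ell+2\rho)$, where $\rho=(m+c-2)/4$. Their dimensions satisfy $m_\ell\sim c_0m\ell^{m-1}$ for some $c_0>0$.
- The spaces $\mathcal P_\ell=\mathcal H_0\oplus\dots\oplus\mathcal H_\ell$ satisfy $\mathcal P_j\mathcal P_\ell\subset\mathcal P_{j+\ell}$. Their union is dense in $C(\mathcal X)$.
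- The projection $E_\ell$ onto $\mathcal H_\ell$ has the kernel $m_\ell\omega_\ell(z)$. Here $|\omega_\ell|\le\omega_\ell(0)=1$, and $\omega_\ell$ is the Jacobi polynomial given by
$$
z^{m/2-1}(1-z)^{c/2-1}\omega_\ell(z)=\frac1{(m/2)_\ell}\frac{d^\ell}{dz^\ell}\big\{z^{m/2-1+\ell}(1-z)^{c/2-1+\ell}\big\}, \tag{A1}
$$
where $(\cdot)_\ell$ is the rising factorial. A kernel $F(z)$ acts on $\mathcal H_\ell$ as multiplication by $\mathrm E\{F(z)\omega_\ell(z)\}$.
- The orthonormal polynomials $Y_\ell=m_\ell^{1/2}\omega_\ell$ satisfy
$$
\cos(d)\,Y_\ell=a_\ell Y_{\ell+1}+a'_\ell Y_\ell+a_{\ell-1}Y_{\ell-1},\qquad a_\ell\to\tfrac12,\quad a_\ell'\to0. \tag{A2}
$$

Let $K=\sum\lambda_\ell E_\ell$ be the integral operator of $\kappa$ on $L^2(\sigma)$. Define also $L=\sum\ell E_\ell$ and $R=\sum(-1)^\ell E_\ell$. We identify a continuous function with the operator of multiplication by it.

**Lemma 1** *For a kernel of geodesic type, $\lambda_\ell\sim C(-1)^\ell\ell^{-s}$ with $C\neq0$ and $s=(m+c+2)/2$. For a kernel of chordal type, $\lambda_\ell\sim C\ell^{-s}$ with $C>0$ and $s=m+1$.*

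**Proof of Lemma 1** The kernel is a smooth function of $z^{1/2}$ near $z=0$, and of $(1-z)^{1/2}$ near $z=1$. Fix an integer $j>m+1$. By Taylor's theorem, the kernel is the sum of a function in $C^{2j}[0,1]$ and a finite linear combination of $z^t$ and $(1-z)^t$, $t=1/2,3/2,\dots$. The coefficients of $z^{1/2}$ and $(1-z)^{1/2}$ are $2\varphi'(0)$ and $-2\varphi'(\pi)$. For the chordal type, no powers of $1-z$ are needed.

As $z$ is smooth on $\mathcal X\times\mathcal X$, applying $\Delta^j$ shows that the $C^{2j}$ part has eigenvalues $O(\ell^{-2j})$. By (A1) and $\ell$ integrations by parts, the eigenvalues of $z^t$ and $(1-z)^t$ are

$$
\frac{(-t)_\ell}{(m/2)_\ell}\frac{\mathrm B(m/2+t,\,c/2+\ell)}{\mathrm B(m/2,c/2)}
\quad\text{and}\quad
(-1)^\ell\frac{(-t)_\ell}{(m/2)_\ell}\frac{\mathrm B(m/2+\ell,\,c/2+t)}{\mathrm B(m/2,c/2)} .
$$

Up to positive constants, these are asymptotic to $\ell^{-m-2t}/\Gamma(-t)$ and $(-1)^\ell\ell^{-(m+c)/2-2t}/\Gamma(-t)$. The claim follows because $\Gamma(-1/2)<0$, and because $(m+c+2)/2<m+1$ on the projective spaces. □

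Multiplying the kernel by a positive constant does not change the scores, so from now on we take $|C|=1$ in Lemma 1. Note that $2s>m$ for both types.

**Lemma 2** *Let $u,v\in C(\mathcal X)$ and $\chi\in C_c(0,\infty)$. Then the commutator $[\chi(hL),u]$ tends to zero in operator norm as $h\to0$, and the commutator $[u,RvR]$ is compact.*

**Proof of Lemma 2** By density, we may take $u,v\in\mathcal P_j$ for some $j$. Then $u=\sum_{|i|\le j}u^{(i)}$, where $u^{(i)}=\sum_\ell E_{\ell+i}uE_\ell$ has norm at most $\|u\|_\infty$. We have $[\chi(hL),u^{(i)}]=u^{(i)}\{\chi(hL+hi)-\chi(hL)\}$, so the first claim follows from the uniform continuity of $\chi$.

On a sphere, $RvR$ is multiplication by $v(-\,\cdot)$ and the second commutator vanishes. Otherwise $\rho>0$, and $L=(\Delta+\rho^2)^{1/2}-\rho$ is a self-adjoint classical pseudodifferential operator of order one (Seeley 1967). Egorov's theorem states that conjugation by $e^{\mathrm itL}$ then preserves the pseudodifferential operators of order zero (Taylor 1981, Chap. VIII). Since $R=e^{\mathrm i\pi L}=R^{-1}$, the operator $RvR$ belongs to this class. A commutator of two scalar operators of order zero has order $-1$, and is therefore compact. □

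## Appendix B: Proofs

Throughout, $C$ denotes constants that do not depend on $n$. Let $h=p^{-1/m}$. Choose integers $\Lambda=\Lambda_n$ such that $h\Lambda\to\infty$ and $M:=\Lambda^m$ satisfies $M\log n/n\to0$. Let $\Pi$ be the projection onto $\mathcal P_\Lambda$, let $\kappa^\sharp$ be the kernel of $(I-\Pi)K$, and put $\mathbf K^\sharp=\{\kappa^\sharp(X_i,X_j)\}$. We equip $\mathbb R^n$ with $\langle\mathbf u,\mathbf v\rangle_n=\mathbf u^\top\mathbf v/n$ and write $Su=\{u(X_i)\}_{i=1}^n$.

We prepare the proof of Theorem 1 with four lemmas, of which only the first is probabilistic.

**Lemma 3** *For each $w\in C(\mathcal X)$, the following quantities tend to zero in probability:*

*(a) $\sup|\langle Su,S(wv)\rangle_n-\langle u,fwv\rangle|$, over $u,v$ in the unit ball of $\mathcal P_\Lambda$;*

*(b) $h^{m/2-s}\sup_x\|S\kappa^\sharp(x,\cdot)\|_n$;*

*(c) $h^{-s}\|\mathbf K^\sharp/n\|_{\rm op}$.*

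**Proof of Lemma 3** We use Lemma 1 of Oliveira (2010) and the remark following it. If $V_i$ are i.i.d. in a separable Hilbert space, $\|V_i\|^2\le M'$ and $\|\mathrm E V_1\otimes V_1\|_{\rm op}\le1$, then, for $0<t\le1$,

$$
\Pr\Big(\Big\|\frac1n\sum_iV_i\otimes V_i-\mathrm EV_1\otimes V_1\Big\|_{\rm op}\ge t\Big)\le4n^2\exp\Big(-\frac{nt^2}{24M'}\Big). \tag{B1}
$$

For fixed $t$ and $M'\le CM$, this bound is *negligible*, by which we mean smaller than every power of $1/n$.

For (a), we may assume $w\geq0$. The vector of values at $X_i$ of an orthonormal basis of $\mathcal P_\Lambda$ has squared norm $\dim\mathcal P_\Lambda\le CM$. Apply (B1) to a constant multiple of $w(X_i)^{1/2}$ times this vector.

Next let $q=\Lambda^s\kappa^\sharp$. By Lemma 1, the integral operator of $q$ has norm at most $C$, and $\|q(x,\cdot)\|^2\le CM$. We claim that also $|q|\le CM$, that is, $|\kappa^\sharp|\le C\Lambda^{m-s}$. For $s>m$, sum $|\lambda_\ell|m_\ell$ over $\ell>\Lambda$. For $s<m$, sum it over $\ell\le\Lambda$ and use the boundedness of $\kappa$. For $s=m$, note that the kernel of $e^{-\Delta/\Lambda^2}K$ is bounded by $\|\kappa\|_\infty$, and that it differs from the kernel of $\Pi K$ by at most

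$$
C\sum_{1\le\ell\le\Lambda}\ell^{-1}(\ell/\Lambda)^2+C\sum_{\ell>\Lambda}\ell^{-1}e^{-\ell^2/\Lambda^2}\le C .
$$

Applying (B1) to the scalars $q(x,X_i)/(CM)^{1/2}$ gives

$$
\|Sq(x,\cdot)\|_n^2\le CM \tag{B2}
$$

outside a negligible event. The kernel $\kappa$ is Lipschitz, and the kernel of $\Pi K$ is a trigonometric polynomial in $d$ of degree at most $\Lambda$, bounded by $CM$. By Bernstein's inequality, the Lipschitz constant of $q$ is thus at most polynomial in $n$. A union bound over a net of polynomial size makes (B2) uniform in $x$. The quantity in (b) is then at most $C(h\Lambda)^{m/2-s}\to0$.

For (c), let $X_1',\dots,X_n'$ be an independent copy of the sample, and let $\mathbf Q'=\{q(X_i,X'_j)\}$. Apply (B1) to the elements $q(\cdot,X_j')$ of $L^2(\sigma)$. Outside a negligible event, their Gram matrix has norm at most $Cn$, and (B2) holds for the copy, uniformly in $x$. Conditionally on such a copy, the rows $V_i$ of $n^{-1/2}\mathbf Q'$ are i.i.d., with $V_i^\top V_i\le CM$ and $\|\mathrm EV_iV_i^\top\|_{\rm op}\le C$. Hence (B1) gives $\|\mathbf Q'\|_{\rm op}\le Cn$ outside a negligible event. As always $\|\mathbf Q'\|_{\rm op}\le CnM$, we get $\mathrm E\|\mathbf Q'\|_{\rm op}\le Cn$.

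We finish with the usual decoupling argument (Vershynin 2018, Sect. 6.1). The off-diagonal part of $\mathbf Q=\{q(X_i,X_j)\}$ is four times the average of its zero-padded blocks $\mathcal I\times \mathcal I^c$ over all subsets $\mathcal I\subset\{1,\dots,n\}$. Each block has the same law as the corresponding block of $\mathbf Q'$. Therefore $\mathrm E\|\mathbf Q\|_{\rm op}\le CM+4\mathrm E\|\mathbf Q'\|_{\rm op}\le Cn$. The quantity in (c) thus has expectation at most $C(h\Lambda)^{-s}\to0$. □

Every subsequence of sample sizes has a further subsequence along which (a)–(c) and the assumption on the weights in Theorem 1 hold almost surely. Since $C(\mathcal X)$ is separable, (a) can be arranged for all $w$ at once. It suffices to argue along such a subsequence for a fixed realization, so the rest of the proof is deterministic. By (a), the norms $\|Su\|_n$ and $\|u\|$ are eventually equivalent on $\mathcal P_\Lambda$, with constants independent of $n$.

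Fix a convergent sequence $x_n\to x$ in $\mathcal X$. For $\chi\in C_c(0,\infty)$, let $e_\chi$ be $h^{m/2}$ times the kernel of $\chi(hL)$ with one argument set to $x_n$. Thus

$$
\langle u,e_\chi\rangle=h^{m/2}\{\chi(hL)u\}(x_n).
$$

Let $\mathcal D$ consist of the functions $\zeta:(0,\infty)\times\mathcal X\to\mathbb R^2$ whose components are finite sums of products $\chi(r)v(y)$, with $\chi\in C_c(0,\infty)$ and $v\in C(\mathcal X)$. Define linear maps $J_n:\mathcal D\to L^2(\sigma)$ by

$$
J_n\begin{pmatrix}\chi v\\0\end{pmatrix}=RvRe_\chi,\qquad J_n\begin{pmatrix}0\\\chi v\end{pmatrix}=vRe_\chi .
$$

Let $\mu$ be the measure on $(0,\infty)$ with $\mu(0,r)=c_0r^m$. Write $\hat u(y)=\operatorname{diag}\{u(x),u(y)\}$ for $u\in C(\mathcal X)$, and let $\hat R$ be the $2\times2$ matrix that swaps the two components.

**Lemma 4** *Let $\zeta,\zeta'\in\mathcal D$, $u\in C(\mathcal X)$ and $\chi\in C_c(0,\infty)$. Then $J_n\zeta\to0$ weakly, and $\langle J_n\zeta,J_n\zeta'\rangle\to\iint\zeta^\top\zeta'\,d\mu\,d\nu_x$. Moreover, in $L^2(\sigma)$,*

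$$
RJ_n\zeta=J_n(\hat R\zeta),\qquad uJ_n\zeta=J_n(\hat u\zeta)+o(1),\qquad\chi(hL)J_n\zeta=J_n(\chi\zeta)+o(1). \tag{B3}
$$

**Proof of Lemma 4** In the orthonormal system $Y_\ell$ centered at $x_n$, the coefficients of $e_\chi$ are $h^{m/2}m_\ell^{1/2}\chi(h\ell)$. Those of $Re_\chi$ have the additional sign $(-1)^\ell$. Riemann sums give $\|e_\chi\|^2\to\int\chi^2d\mu$, and (A2) gives

$$
\langle e_\chi,\cos d(x_n,\cdot)\,e_\chi\rangle\to\int\chi^2d\mu,\qquad\langle Re_\chi,\cos d(x_n,\cdot)\,Re_\chi\rangle\to-\int\chi^2d\mu .
$$

Hence the measures $e_\chi^2\,d\sigma$ concentrate at $x$, and every weak limit point of $(Re_\chi)^2d\sigma$ is carried by $C_x$. The latter measures are invariant under the isometries fixing $x_n$. By compactness of the isometry group, their limit points are invariant under the isometries fixing $x$, and so are multiples of $\nu_x$. Using also polarization, we obtain

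$$
\|\{u-u(x)\}e_\chi\|\to0,\qquad\langle Re_\chi,vRe_{\chi'}\rangle\to\int\chi\chi'd\mu\int v\,d\nu_x. \tag{B4}
$$

The bounded sequence $e_\chi$ is eventually orthogonal to each fixed $\mathcal P_\ell$. It therefore tends weakly to zero, and so does $J_n\zeta$.

In (B3), the first relation holds by definition and the third follows from Lemma 2. The second is exact for the second component. For the first component, the compactness in Lemma 2 and (B4) give

$$
uRvRe_\chi=RvRue_\chi+o(1)=u(x)RvRe_\chi+o(1).
$$

Finally, (B4) gives the limit of the inner product of two first components, or of two second components. By (B3) and (B4), multiplication by $\cos d(x,\cdot)$ acts asymptotically as $+1$ on first components and as $-1$ on second components. As it is self-adjoint, the mixed inner products tend to zero. □

Let $\mathcal M$ be the space $L^2(\mu\otimes\nu_x;\mathbb R^2)$ with the inner product $\iint\zeta^\top\hat f\zeta'\,d\mu\,d\nu_x$. The functions in $\mathcal D$ are dense in it. Put $I_n\zeta=S\Pi J_n\zeta\in\mathbb R^n$. By (B3), $\Pi J_n\zeta=J_n\zeta+o(1)$. Lemmas 3(a) and 4 thus give, for $u\in C(\mathcal X)$,

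$$
\langle I_n\zeta,\operatorname{diag}(Su)I_n\zeta'\rangle_n\to\langle\zeta,\hat u\zeta'\rangle_{\mathcal M},\qquad\langle I_n\zeta,Su\rangle_n\to0. \tag{B5}
$$

We use the notion of convergence in varying Hilbert spaces, as in Kuwae and Shioya (2003). For $\mathbf u_n\in\mathbb R^n$ and $\zeta\in\mathcal M$, write $\mathbf u_n\rightsquigarrow\zeta$ if $\|\mathbf u_n-I_n\zeta'\|_n\to\|\zeta-\zeta'\|_{\mathcal M}$ for all $\zeta'\in\mathcal D$. By (B5) and the triangle inequality, $I_n\zeta\rightsquigarrow\zeta$ for $\zeta\in\mathcal D$, and this convergence respects linear combinations and inner products. It is also closed under approximation: if $\mathbf u_n^j\rightsquigarrow\zeta^j$, $\zeta^j\to\zeta$ and $\lim_j\limsup_n\|\mathbf u_n-\mathbf u_n^j\|_n=0$, then $\mathbf u_n\rightsquigarrow\zeta$.

For uniformly bounded matrices and a bounded operator $O$, write $\mathbf O_n\rightsquigarrow O$ if $\mathbf u_n\rightsquigarrow\zeta$ implies $\mathbf O_n\mathbf u_n\rightsquigarrow O\zeta$. It suffices to check this on one sequence for each $\zeta$ in a dense set. The property is preserved by sums, products and uniform limits. Expanding $\|\operatorname{diag}(Su)I_n\zeta-I_n\hat u\zeta\|_n^2$ and using both parts of (B5), we get

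$$
\operatorname{diag}(Su)\rightsquigarrow\hat u,\qquad (Su)(Su)^\top/n\rightsquigarrow0,\qquad\mathbf H\rightsquigarrow I. \tag{B6}
$$

Let $\mathbf T_n=\mathbf A/(nh^s)$. Let $T$ be the self-adjoint operator on $\mathcal M$ given by multiplication with

$$
T(r,y)=\pm r^{-s}\hat R\hat f(y)\quad\text{(geodesic type)},\qquad T(r,y)=r^{-s}\hat f(y)\quad\text{(chordal type)},
$$

where the sign is that of the constant in Lemma 1.

In the next two lemmas, $\tau_n\to\tau>0$. The matrix $\mathbf P_n$ is the orthogonal projection onto the span of all eigenvectors of $\mathbf T_n$ with eigenvalue above $\tau_n$, and possibly some with eigenvalue $\tau_n$. We put $P=1_{(\tau,\infty)}(T)$, which is multiplication by a matrix function $P(r,y)$.

**Lemma 5** $\mathbf P_n\rightsquigarrow P$.

**Proof of Lemma 5** Let $\zeta\in\mathcal D$. We first construct $\mathbf u_n\rightsquigarrow\zeta$ with $\mathbf T_n\mathbf u_n\rightsquigarrow T\zeta$. As $\|\mathbf T_n\|_{\rm op}$ is unbounded, the low frequencies of $\mathbf u_n$ have to be removed exactly.

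Define $G_n$ on $\mathcal P_\Lambda$ by $\langle G_nu,v\rangle=\langle Su,Sv\rangle_n$. By Lemma 3(a), $\|G_n-\Pi f\Pi\|_{\rm op}\to0$, and $G_n^{-1}$ is eventually uniformly bounded. Choose $\chi$ with $\chi\zeta=\zeta$. For large $n$, set

$$
v_n=\chi(hL)J_n(\hat f\zeta)\in\mathcal P_\Lambda,\qquad\mathbf u_n=SG_n^{-1}v_n .
$$

By (B3), $G_n\Pi J_n\zeta=v_n+o(1)$, so $\mathbf u_n\rightsquigarrow\zeta$.

By construction, $\langle\mathbf u_n,Sv\rangle_n=\langle v_n,v\rangle$ for all $v\in\mathcal P_\Lambda$. The choice $v=1$ gives $\mathbf H\mathbf u_n=\mathbf u_n$. The choices $v=(\kappa-\kappa^\sharp)(X_i,\cdot)$ give $(\mathbf K-\mathbf K^\sharp)\mathbf u_n/n=SKv_n$. By Lemma 3(c), therefore,

$$
\mathbf T_n\mathbf u_n=\mathbf HS(h^{-s}Kv_n)+o(1).
$$

The function $h^{-s}Kv_n$ lies in $\mathcal P_\Lambda$, and equals $J_n(T\zeta)+o(1)$ by Lemma 1 and (B3). Together with (B6), this gives $\mathbf T_n\mathbf u_n\rightsquigarrow T\zeta$.

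Now complexify the spaces. On the functions supported in $1/j<r<j$, the operators $T\pm\mathrm i$ are bounded with bounded inverses. Hence $(T\pm\mathrm i)\mathcal D$ is dense in $\mathcal M$. The construction above then shows that $(\mathbf T_n\pm\mathrm i)^{-1}\rightsquigarrow(T\pm\mathrm i)^{-1}$. By the Stone–Weierstrass theorem, $F(\mathbf T_n)\rightsquigarrow F(T)$ for all $F\in C_0(\mathbb R)$.

Take any sequence $\mathbf u_n\rightsquigarrow\zeta$. The spectral measures of $\mathbf u_n$ converge vaguely to that of $\zeta$. Their total masses also converge, so the convergence is weak. For small $\delta$, choose a continuous $F$ with values in $[0,1]$ and compact support that agrees with $1_{(\tau,\infty)}$ outside the closed set

$$
N_\delta=[\tau-\delta,\tau+\delta]\cup[1/\delta,\infty).
$$

Both $\limsup_n\|\{\mathbf P_n-F(\mathbf T_n)\}\mathbf u_n\|_n^2$ and $\|\{P-F(T)\}\zeta\|_{\mathcal M}^2$ are at most the spectral mass of $\zeta$ on $N_\delta$. The eigenvalues of $T(r,y)$ are non-zero multiples of $r^{-s}$ and $\mu$ has no atoms, so $\tau$ is not an eigenvalue of $T$. The mass on $N_\delta$ thus tends to zero with $\delta$, proving the claim. □

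Let $\zeta_0=(1/f(x),0)^\top$. Since $P(r,y)=0$ for large $r$, the pointwise product $P\zeta_0$ belongs to $\mathcal M$.

**Lemma 6** *Let $\mathbf y_n$ be the vector in the range of $\mathbf P_n$ such that $\langle\mathbf u,\mathbf y_n\rangle_n=h^{m/2}\mathbf u(x_n)$ for all $\mathbf u$ in this range. Then $\mathbf y_n\rightsquigarrow P\zeta_0$.*

**Proof of Lemma 6** All estimates are uniform over $\mathbf u$ in the range with $\|\mathbf u\|_n=1$. The vector $\tilde{\mathbf u}=\mathbf T_n^{-1}\mathbf u$ is bounded and orthogonal to $\mathbf 1_n$. Therefore

$$
\mathbf u(y)=h^{-s}\langle\tilde{\mathbf u},S\kappa(y,\cdot)\rangle_n+\text{const}=\phi(y)+\phi^\sharp(y),
$$

where $\phi^\sharp(y)=h^{-s}\langle\tilde{\mathbf u},S\kappa^\sharp(y,\cdot)\rangle_n$ and $\phi\in\mathcal P_\Lambda$. Lemma 3(b) and (c) give $h^{m/2}\|\phi^\sharp\|_\infty\to0$ and $\|S\phi-\mathbf u\|_n\to0$. In particular, $\|\phi\|\le C$.

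Let $\psi\in\mathcal P_\Lambda$ represent the functional $v\mapsto\langle\tilde{\mathbf u},Sv\rangle_n$. Then $\|\psi\|\le C$ and $\phi=h^{-s}K\psi+\text{const}$, so Lemma 1 gives $\|(hL)^s\phi\|\le C$. As $\|E_\ell\phi\|_\infty\le m_\ell^{1/2}\|E_\ell\phi\|$, the Cauchy–Schwarz inequality yields

$$
|h^{m/2}\phi(x_n)-\langle\phi,e_\chi\rangle|^2\le Ch^m\sum_\ell m_\ell\frac{\{1-\chi(h\ell)\}^2}{1+(h\ell)^{2s}}\to C\int\frac{(1-\chi)^2}{1+r^{2s}}\,d\mu=:\delta(\chi)^2 .
$$

On the other hand, $J_n(\chi\zeta_0)=e_\chi/f(x)$. Lemma 3(a) and (B4) thus give $\langle\mathbf u,I_n(\chi\zeta_0)\rangle_n=\langle\phi,e_\chi\rangle+o(1)$. Taking the supremum over $\mathbf u$, we get

$$
\limsup_n\|\mathbf y_n-\mathbf P_nI_n(\chi\zeta_0)\|_n\le\delta(\chi).
$$

By Lemma 5, $\mathbf P_nI_n(\chi\zeta_0)\rightsquigarrow\chi P\zeta_0$. Let $\chi\ge0$ increase pointwise to one. Then $\chi P\zeta_0\to P\zeta_0$, and $\delta(\chi)\to0$ because $2s>m$. □

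**Proof of Theorem 1** First let $b$ denote the score (2) with the range of $\mathbf P_n$ in place of $\mathcal V$. Put

$$
\mathbf W_n=n\{\operatorname{diag}(\mathbf w)-\mathbf w\mathbf w^\top\},\qquad\mathbf C_n=\mathbf P_n\mathbf W_n\mathbf P_n+\mathbf I_n-\mathbf P_n .
$$

By (B6) and Lemma 5, $\mathbf C_n\rightsquigarrow P\hat wP+I-P$. For $\mathbf u\perp\mathbf 1_n$, the form $\langle\mathbf u,\mathbf W_n\mathbf u\rangle_n=\min_t\sum_iw_i(u_i-t)^2$ lies between $\min_i(nw_i)\|\mathbf u\|_n^2$ and $\max_i(nw_i)\|\mathbf u\|_n^2$. The spectra of $\mathbf C_n$ and of its limit thus lie in a fixed compact subset of $(0,\infty)$. Approximating $1/t$ by polynomials shows that the inverses converge as well.

Let $\mathbf z_n=\mathbf y_n-h^{m/2}\mathbf P_n(n\mathbf w)$. Then $\mathbf z_n\rightsquigarrow P\zeta_0$ by Lemma 6, and $b(x_n;\mathbf w)/p=\langle\mathbf z_n,\mathbf C_n^{-1}\mathbf z_n\rangle_n$ by (2). Since $\xi^\top\hat f\zeta_0=\xi_1$ for $\xi\in\mathbb R^2$, we obtain

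$$
\frac{b(x_n;\mathbf w)}p\to\iint\max_{\xi\in\operatorname{ran}P(r,y)\setminus\{0\}}\frac{\xi_1^2}{\xi^\top\hat f\hat w\,\xi}\;\mu(dr)\,\nu_x(dy), \tag{B7}
$$

where an empty maximum is zero.

For the geodesic type, the range of $P(r,y)$ is spanned by $(f(x)^{-1/2},\pm f(y)^{-1/2})^\top$ when $r^s<\{f(x)f(y)\}^{1/2}/\tau$, and is trivial otherwise. This set of $r$ has $\mu$-measure $c_0\tau^{-m/s}\{f(x)f(y)\}^\gamma$. On it, the maximum equals $1/[f(x)\{w(x)+w(y)\}]$.

For the chordal type, the maximum is $1/\{f(x)w(x)\}$ when $r^s<f(x)/\tau$, and zero otherwise.

In both cases the limit in (B7) equals $c_1\tau^{-m/s}B[w](x)$, where $c_1>0$ does not depend on $x$, $w$ or $\tau$. The sequence $x_n\to x$ was arbitrary and $B[w]$ is continuous, so the convergence is uniform on $\mathcal X$.

It remains to identify the threshold. Take $\tau_n\equiv\tau$ and equal weights. The average of the $n$ scores is then the rank of $\mathbf P_n$. By Lemma 3(a),

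$$
\operatorname{rank}(\mathbf P_n)/p\to c_1\tau^{-m/s}\int B[1]f\,d\sigma=c_1\tau^{-m/s}
$$

for every $\tau>0$. Hence the $p$th largest eigenvalue of $\mathbf T_n$ converges to $c_1^{s/m}>0$. Taking this eigenvalue as $\tau_n$, and $\mathcal V$ as the range of $\mathbf P_n$, proves the theorem. □

**Proof of Theorem 2** Write $b_i(\mathbf w)=b(X_i;\mathbf w)$. Splitting a vector into its weighted mean and its centered part gives

$$
1+b_i(\mathbf w)=\max_{\mathbf u\in(\mathcal V+\mathbb R\mathbf 1_n)\setminus\{\mathbf 0\}}\frac{u_i^2}{\sum_jw_ju_j^2}.
$$

For two weight vectors there are $t,t'\ge0$ with $t+t'=d_H(\mathbf w,\mathbf w')$ and $e^{-t}\mathbf w\le\mathbf w'\le e^{t'}\mathbf w$. Consequently,

$$
-t'\le\log\frac{1+b_i(\mathbf w')}{1+b_i(\mathbf w)}\le t .
$$

On the ball $d_H(\mathbf w,\mathbf w_0)\le r$, we thus have $1+b_i\ge e^{-r}(1+b_-)$. In this range, the derivative of $\log b$ with respect to $\log(1+b)$ is $(1+b)/b\le q/|\alpha|$. The update (3) is therefore $q$-Lipschitz for $d_H$ on the ball. It moves the center by $|\alpha|\log(b_+/b_-)\le(1-q)r$, so it maps the ball into itself. The Banach fixed point theorem gives the claim. □

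**Proof of Theorem 3** Each $B_k$ is positive and continuous. Hence (7) follows by induction from Theorem 1 and the law of large numbers.

Let $0<|\alpha|<1$, the case $\alpha=0$ being trivial. The map $w\mapsto B[w]$ reverses order and is homogeneous of degree $-1$, so it does not increase $d_H$. Thus (6) is an $|\alpha|$-contraction on the complete space of positive continuous functions with $\int wf\,d\sigma=1$. This proves (i).

With probability tending to one, $b_-\ge p\min B_0/2$ and $b_+/b_-\le2\max B_0/\min B_0$. For large $n$, Theorem 2 then applies with

$$
r=\frac{2\log(2\max B_0/\min B_0)}{1-|\alpha|},\qquad q=|\alpha|+C/p .
$$

This proves (ii).

For (iii), let $k_n$ be any sequence of possibly data-dependent indices, and fix $j$. If $k_n\ge j$, then (ii) and the contraction property of (6) give, for large $n$,

$$
d_H(\mathbf w_{k_n},\mathbf w_j)+d_H(w_{k_n},w_j)\le C\{(1+|\alpha|)/2\}^j .
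$$

The functions $\log\{1+b(x;\cdot)\}$ and $\log B[\cdot](x)$ are 1-Lipschitz for $d_H$ on normalized weights, by the argument in the proof of Theorem 2. Hence the supremum over $k\geq j$ of the left-hand side of (7) is at most $C\{(1+|\alpha|)/2\}^j+o_P(1)$. The finitely many $k<j$ are covered by (7). Letting $j\to\infty$ proves (iii). □

**Proof of Theorem 4** On a sphere, (4) reads $B[w]=B_0/\bar w$, where $\bar w(x)=\{w(x)+w(-x)\}/2$. Thus $\bar w_{k+1}\propto\overline{B_0^\alpha}\,\bar w_k^{-\alpha}$, which gives $\bar w_k\propto(\overline{B_0^\alpha})^{\theta_k}$ and proves (i).

In terms of $f$, part (i) says that

$$
B_k(x)\propto f(x)^{-1}\{f(x)f(-x)\}^{\gamma\theta_{k+1}}\{f(x)^{-\alpha}+f(-x)^{-\alpha}\}^{-\theta_k}.
$$

In (ii), we have $f(-x)=\varepsilon f_1(-x)$ and $f(x)\to f_0(x)$ uniformly on $\Omega$. Up to a factor not depending on $x$, the function $B_k(x)$ therefore converges uniformly on $\Omega$ to $f_1(-x)^{t_1}f_0(x)^{t_2}$, where

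$$
t_1=\gamma\theta_{k+1}+\theta_k\max(\alpha,0)>0,\qquad t_2=\gamma\theta_{k+1}-1+\theta_k\min(\alpha,0).
$$

Set $f_1(-x)=\{\eta(x)f_0(x)^{-t_2}\}^{1/t_1}$ for $x\in\Omega$. Extend it to a positive continuous function by Tietze's theorem, and normalize. □

**Proof of Theorem 5** If $m-c\le2$, then $\gamma\le1/2$. Part (i) follows from

$$
ZB_0(x_0)\le f(x_0)^{2\gamma-1}\le f(x_1)^{2\gamma-1}\le ZB_0(x_1).
$$

For (ii), put $\beta=(c+2)/m=(1-\gamma)/\gamma$ and $a=\alpha/2$. The assumptions say that $\beta<\min(1,1+a)$. Define $\mathcal Fv(x)=\int v\,d\nu_x$, a positive contraction of $C(\mathcal X)$.

We first construct the density. Fix $x_0$ and $\delta\in(0,1)$. The measures $\nu_x$ are isometric copies of one non-atomic measure. Hence there is an open ball $U'$ about $x_0$, of radius below $\pi/2$, with $\nu_x(U')\le\delta$ for all $x$. Let $U$ be the concentric closed ball of half the radius. Let $\phi:\mathcal X\to[0,1]$ be continuous, zero outside $U'$, and equal to one exactly on $U$.

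Put $z=\sin^2\{d(x_0,\cdot)/2\}$. Distinct points have distinct hyperplanes as cut loci, so $\nu_x(C_{x_0})=0$ for $x\ne x_0$. By Dini's theorem, $\mathcal F(z^l)\le\delta$ outside $U$ for some large $l$. The function $\psi=\max\{\phi,(1-\delta)z^l\}$ attains its maximum 1 exactly on $U$, and

$$
\mathcal F\psi(x_0)\ge1-\delta,\qquad\mathcal F\psi\le2\delta\ \text{ outside }U,\qquad0\le\mathcal F^j\psi\le3\delta\ \text{ for }j\ge2. \tag{B8}
$$

Take $f\propto e^{\varepsilon\psi/\gamma}$ with $\varepsilon>0$. By (4) and (6), $\log B_k$ equals $v_k$ up to an additive constant, where $v_{-1}=0$ and

$$
v_k(x)=-\beta\varepsilon\psi(x)+\log\int\frac{2e^{\varepsilon\psi(y)}}{e^{\alpha v_{k-1}(x)}+e^{\alpha v_{k-1}(y)}}\,\nu_x(dy). \tag{B9}
$$

The linearization of (B9) in $\varepsilon$ is solved by

$$
\psi_k=\sum_{j=0}^k(-a)^j(I+\mathcal F)^j(\mathcal F-\beta I)\psi .
$$

The absolute values of the coefficients of this polynomial in $\mathcal F$ sum to at most $2/(1-|\alpha|)$. The $\psi_k$ are thus uniformly bounded, and by Taylor's theorem $\varepsilon\psi_k$ satisfies (B9) up to an error of at most $C\varepsilon^2$. The right-hand side of (B9) is $|\alpha|$-Lipschitz in $v_{k-1}$ for the supremum norm. Hence $\sup_k\|v_k-\varepsilon\psi_k\|_\infty\le C\varepsilon^2$ for $\varepsilon\le1$.

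Let $t_k=\sum_{j=0}^k(-a)^j\geq1/2$. The coefficient of $I$ in the polynomial is $-\beta t_k<0$. The coefficients of $I$ and $\mathcal F$ add up to

$$
s_k=(1-\beta)t_k-\beta\sum_{j=0}^kj(-a)^j .
$$

By (B8), we have $\psi_k\le C\delta$ outside $U$ and $\psi_k(x_0)\ge s_k-C\delta$, with $C$ depending only on $\alpha$.

If $a\ge0$, the terms $ja^j$ decrease for $j\ge1$. The last sum is then non-positive, and $s_k\ge(1-\beta)/2$. If $a<0$, the sum is at most $t_k|a|/(1-|a|)$, since truncating a geometric distribution lowers its mean. In this case $s_k\ge1-\beta/(1+a)$. Thus $\inf_ks_k>0$.

Choosing first $\delta$ and then $\varepsilon$ small makes $v_k(x_0)-\sup_{x\notin U}v_k(x)$ exceed a positive constant independent of $k$. This proves the claimed inequality, including the case $k=\infty$.

For $k=0$ alone, fix any $\varepsilon>0$. Then $e^{v_0(x_0)}\ge e^{(1-\delta-\beta)\varepsilon}$, whereas $e^{v_0}\le1+2\delta e^\varepsilon$ outside $U$. A small $\delta$ again gives the inequality. Finally, $\psi\le1/2$ at distance $\pi/2$ from $x_0$, so $\max f/\min f\ge e^{\varepsilon/(2\gamma)}$, which is arbitrarily large. □
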